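# A Note on Speed Scaling with Precedence Constraints and an Unknown Power Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for scheduling precedence-constrained jobs on $m$ identical speed scalable processors take the speed-to-power function as input. We determine how much is lost when this function is unknown. Given jobs without release dates and a deadline $T$, we compute in polynomial time one schedule of makespan less than $(H_m+1)T$, where $H_m$ is the $m$-th harmonic number. For *every* non-negative convex power function with $P(0)=0$, this schedule uses no more energy than any schedule of makespan $T$. No factor below $H_m$ is possible, and we attain $H_m$ exactly on precedence graphs of width at most $m$.

If the power is $s^\alpha$ with $\alpha>1$, and $1/\alpha$ is only known to lie in an interval of length $\Delta$, then the best factor is $\Theta(1+\sqrt{\Delta\log m})$. It becomes $\Theta(1+\sqrt{\Delta\log m}/q)$ if we may prepare $q$ schedules and pick one after learning $\alpha$. The upper bounds extend to other makespan problems with suitable linear lower bounds.

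**Categories and Subject Descriptors:** F.2.2 [Analysis of algorithms and problem complexity]: Sequencing and scheduling

**Keywords:** Speed scaling; Precedence constraints; Simultaneous approximation; Convex programming

## 1. INTRODUCTION

A speed scalable processor running at speed $s$ draws power $P(s)$, for some convex function $P$. The usual choice is $P(s)=s^\alpha$, but the exponent is a property of the hardware: the textbook value is 3, while values as low as 1.11 have been reported [15]. A schedule that is computed once and used on many devices cannot be fitted to all of them. In the original single-processor problem of Yao et al. [16] this is harmless, because one schedule is optimal for all convex power functions.

Pruhs et al. [11] introduced the problem of minimizing the makespan of precedence-constrained jobs on $m$ processors under an energy budget, and obtained a polylogarithmic ratio. Bampis, Letsios and Lucarelli [2] reached $2-\frac1m$ by solving a convex program and applying Graham's list scheduling [7]. The same ratio had been obtained in a preprint of Felber and Meyerson [3].

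The authors of [2] remark that their method works for any convex power function, and they list several measured exponents. However, each function gives a different convex program and a different schedule. The difference matters: a schedule optimized for the exponent $\alpha_0$ can lose a factor $\frac12 m^{|1/\alpha-1/\alpha_0|/2}$ when the true exponent is $\alpha$ (see the end of Section 3).

In this note we ask how well *one* schedule can serve *all* power functions. Given a deadline $T$, call a schedule **$\rho$-universal** for a family of power functions if its makespan is at most $\rho T$ and, under each function of the family, it uses no more energy than any schedule of makespan at most $T$. For a single function this is the guarantee of [2], namely the same energy and $\rho$ times the makespan. Throughout, there are no release dates. We prove the following.

- For the family of all convex power functions, the best factor lies between $H_m$ and $1+(1-\frac1m)H_m$, where $H_m=1+\frac12+\dots+\frac1m$. It equals $H_m$ on graphs of width at most $m$.
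- For the functions $s^\alpha$ with $1/\alpha$ in an interval of length $\Delta\le 1$, we achieve $(1+\varepsilon)(2-\frac1m)(1+\frac12\sqrt{\Delta\ln m})$. For $\Delta=0$ this is the ratio of [2], up to $1+\varepsilon$. For $m=1000$ and $1.11\le\alpha\le3$ it is below 4 when $\varepsilon$ is small.
- With $q$ schedules for these exponents, the best factor is $\Theta(1+\sqrt{\Delta\log m}/q)$. The lower bound holds even if all speeds may be changed after $\alpha$ is revealed, provided that the order of the starts and completions is kept.

The algorithms run in polynomial time, and the lower bounds need no complexity assumption.

We know of no earlier bound for this question. The closest work concerns simultaneous optimization. Goel and Meyerson [5] combine the solutions of several linear programs to approximate all symmetric concave profits within a logarithmic factor. Portfolios of logarithmic size are known for all $L_p$ norms [6, 9] and for all power means with $p\le1$ [10]. These methods pay once per scale. In our setting we identify the logarithmic term exactly, and we replace it by its square root for the functions $s^\alpha$.

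Our lower bound on the energy is a weighted form of the Greene–Kleitman partition of a poset [8, 4]. For unknown exponents we use a minimax argument to reduce the problem to bounding a Shtarkov sum [13]. The link between such sums and the square root of the Fisher information is classical [12], and a similar square root appears in the cooling schedules of Štefankovič et al. [14].

***Organization of the Paper.*** Section 2 treats arbitrary convex power functions, and Section 3 treats unknown exponents. Section 4 carries the upper bounds over to the framework of [2]. Section 5 lists two open questions.

## 2. CONVEX POWER FUNCTIONS

In this section we construct a universal schedule for all power functions, and we show that its factor is optimal up to an additive 1.

***Problem Statement and Notation.*** There are $n$ jobs with works $w_j>0$, a directed acyclic precedence graph, and $m$ identical processors. The *width* of the graph is the largest number of jobs no two of which lie on a common path. We may assume that $m\le n$. A *power function* is a convex function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. By choosing the unit of time, we take $T=1$.

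Our algorithms are non-preemptive and use one speed per job. All the results hold whether or not the other schedules under discussion may preempt, migrate and vary the speed of a job.

For a vector $x\ge0$ indexed by the jobs, let $|x|=\sum_jx_j$, and let $D(x)$ be the maximum of $\sum_{j\in c}x_j$ over all paths $c$. We write $z^+=\max\{z,0\}$, coordinatewise for vectors. If a schedule of makespan $C$ executes job $j$ for a total time $x_j$, then

$$|x|\le mC,\qquad D(x)\le C,\qquad \text{energy}\ \ge\ \sum_j x_jP(w_j/x_j). \tag{1}$$

The last inequality is Jensen's, and it is an equality when each job has one speed.

***Algorithm's Ingredients.*** List scheduling starts a ready job whenever a processor is free.

**Theorem 1.** [7] *With processing times $x$, list scheduling has makespan at most*

$$N(x)=\frac{|x|}{m}+\Big(1-\frac1m\Big)D(x).$$

If the width is at most $m$, then no ready job ever waits, and the makespan is $D(x)$.

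The following quantity bounds the work that can be done in unit time at speed at most $\theta$:

$$G(\theta)=\max\{\,|u| : 0\le u\le w,\ D(u)\le\theta,\ |u|\le m\theta\,\}.$$

**Lemma 1.** *There are numbers $\sigma_1\ge\dots\ge\sigma_m\ge0$ with sum $|w|$ such that $G(\theta)=\sum_{k=1}^m\min\{\sigma_k,\theta\}$ for all $\theta\ge0$. They can be computed in polynomial time.*

*Proof.* Let $G_0$ be defined like $G$, without the constraint $|u|\le m\theta$. Since $u$ can be scaled down, $G(\theta)=\min\{m\theta,G_0(\theta)\}$. Moreover, $G_0(\theta)$ is the maximum of $\sum_j(t'_j-t_j)$ subject to

$$0\le t_j\le t'_j\le\theta,\qquad t'_j-t_j\le w_j,\qquad t'_i\le t_j\ \text{ for every arc }(i,j).$$

These are difference constraints, so the matrix is totally unimodular. The dual polyhedron therefore has integral vertices, and it does not depend on $\theta$. Hence $G_0$ is a minimum of finitely many affine functions of $\theta$ with non-negative integer slopes.

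It follows that $G$ is concave and piecewise linear with slopes in $\{0,\dots,m\}$. Also $G(0)=0$, and $G(\theta)=|w|$ for large $\theta$. Let $\sigma_k$ be the length of the interval on which the slope is at least $k$. This gives the formula. Finally, $\sigma_k$ is the unique maximizer of $G(\theta)-(k-\frac12)\theta$, so one linear program finds it. □

The next lemma compares the instance with $m$ independent jobs of works $\sigma_1,\dots,\sigma_m$.

**Lemma 2.** *For every power function $P$, every schedule of makespan at most 1 uses energy at least $\sum_kP(\sigma_k)$.*

*Proof.* Let $x$ be the vector of execution times, and let $s_j=w_j/x_j$. For $\theta\ge0$, the vector $u_j=\min\{w_j,\theta x_j\}$ is feasible for $G(\theta)$ by (1). Thus

$$\sum_jx_j(s_j-\theta)^+=|w|-|u|\ge|w|-G(\theta)=\sum_k(\sigma_k-\theta)^+ .$$

On the finite set formed by $0$, the $s_j$ and the $\sigma_k$, the function $P$ agrees with its piecewise linear interpolant. This interpolant is a non-negative combination of functions $(s-\theta)^+$ with $\theta\ge0$. Hence $\sum_jx_jP(s_j)\ge\sum_kP(\sigma_k)$, and (1) concludes the proof. □

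***The Algorithm.*** We divide the work into pieces $v^1,\dots,v^m$. Piece $k$ will take one unit of processor time at speed $\sigma_k$, so the energy matches Lemma 2. We must spread this piece thinly enough that no path spends more than $1/k$ on it.

---
**Algorithm 1**

1. Compute $\sigma_1,\dots,\sigma_m$. Set $v^k=0$ whenever $\sigma_k=0$.
2. For each $k$ with $\sigma_k>0$, in decreasing order of $k$:
   - find a vector $u^k$ attaining $G(\sigma_k)$, and let $r=(u^k-\sum_{l>k}v^l)^+$;
   - choose $0\le v^k\le r/k$ with $|v^k|=\sigma_k$, filling the coordinates in index order.
3. Apply list scheduling with processing times $x=\sum_{k:\sigma_k>0}v^k/\sigma_k$.
---

**Theorem 2.** *Algorithm 1 runs in polynomial time. Its schedule is $\big(1+(1-\frac1m)H_m\big)$-universal for the family of all power functions. If the width is at most $m$, it is $H_m$-universal.*

*Proof.* Suppose that, when $k$ is treated, $\sum_{l>k}v^l\le w$ and $|v^l|=\sigma_l$ for all $l>k$. Lemma 1 gives $|u^k|=k\sigma_k+\sum_{l>k}\sigma_l$, so $|r|\ge k\sigma_k$ and $v^k$ exists. Since $v^k\le r\le w-\sum_{l>k}v^l$, the invariant is preserved. At the end $\sum_kv^k\le w$, and both sides have total $|w|$. Thus $\sum_kv^k=w$.

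The speed $w_j/x_j$ is therefore the average of the $\sigma_k$ with weights $v^k_j/\sigma_k$. By Jensen's inequality, for every $P$,

$$\sum_jx_jP(w_j/x_j)\le\sum_{k:\sigma_k>0}\ \sum_j\frac{v_j^k}{\sigma_k}P(\sigma_k)=\sum_kP(\sigma_k).$$

By Lemma 2, the energy requirement holds.

For the makespan, we have $|x|\le m$. Also $v^k\le u^k/k$ and $D(u^k)\le\sigma_k$, so $D(v^k/\sigma_k)\le1/k$. As $D$ is subadditive, $D(x)\le H_m$. Both bounds now follow from Theorem 1 and the remark after it.

The algorithm solves $O(m)$ linear programs. The choice of $v^k$ multiplies a common denominator of their solutions by at most $k$, so all numbers have polynomial size. □

***A Lower Bound.*** A *block* is a set of pairwise independent jobs of equal work. Blocks are *in series* if every job of a block precedes every job of the next one. The *span* of a block in a schedule is the interval from its first start to its last completion.

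**Theorem 3.** *For every $m$ and every $\rho<H_m$, some instance of width $m$ has no $\rho$-universal schedule for the family of all power functions.*

*Proof.* Let $M>1$. Put $m$ blocks in series, where block $l$ has $l$ jobs of work $M^{-l}$. Take a $\rho$-universal schedule. Let $X_l$ be the length of the span of block $l$, and let $Y_k=\sum_{l\le k}lX_l$.

Fix $k$, and consider $P(s)=(s-\theta)^+$ with $\theta=M^{-k}$. By (1), our schedule uses energy at least $\sum_{l\le k}lM^{-l}-\theta Y_k$. On the other hand, we can give time $1-\delta$ to the jobs of block $k$ and total time $\delta$ to the other blocks. This schedule has makespan 1 and energy at most $\sum_{l\le m}lM^{-l}-k\theta(1-\delta)$. Letting $\delta\to0$, universality yields

$$Y_k\ge k-\sum_{l>k}lM^{k-l}\ge k-\frac{m^2}{M}.$$

The spans do not overlap, so summation by parts gives

$$\rho\ge\sum_lX_l=\sum_{k<m}\frac{Y_k}{k(k+1)}+\frac{Y_m}{m}\ge H_m-\frac{m^2}{M}.$$

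This is impossible for large $M$. □

## 3. UNKNOWN EXPONENTS

In this section we restrict the power to the form $s^\alpha$, and we show that the loss drops to the square root of a logarithm.

***Problem Statement and Notation.*** The exponent lies in a given interval $A\subseteq(1,\infty)$. We always write $\beta=1/\alpha$. Let $[a,b]\subseteq[0,1]$ be the closure of $\{1/\alpha:\alpha\in A\}$, and let $\Delta=b-a$. We assume $m\ge2$.

For a schedule $S$ with makespan $C$ and energy $E_\alpha$, define

$$\mathrm{cost}_\alpha(S)=C\cdot E_\alpha^{1/(\alpha-1)}.$$

Multiplying all speeds by a common factor leaves the cost unchanged. If the factor is chosen to exhaust a budget $E$, the makespan becomes $\mathrm{cost}_\alpha(S)/E^{1/(\alpha-1)}$. The *ratio of $S$ for $\alpha$* is its cost divided by the infimum of the costs of all schedules. It is thus the approximation ratio in the sense of [2, 11], for every budget. Moreover, $S$ has ratio at most $\rho$ for all $\alpha\in A$ exactly when $S$, scaled to makespan $\rho T$, is $\rho$-universal for these exponents.

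For the upper bounds we normalize $|w|=1$ and use the power means $\|z\|_p=(\sum_jw_jz_j^p)^{1/p}$, with $\|z\|_\infty=\max_jz_j$. They are non-decreasing in $p$. If the jobs run at speeds $s=w/x$, then $E_\alpha^{1/(\alpha-1)}=\|s\|_{\alpha-1}$.

***Algorithm's Ingredients.*** Let $F$ be the convex hull of the vectors $\frac1m\mathbf 1+(1-\frac1m)\chi$, where $\chi$ ranges over the indicator vectors of paths. Then $F\subseteq[\frac1m,1]^n$ and $N(x)=\max_{f\in F}f\cdot x$. For $\beta\in[0,1)$, put

$$Z_f(\beta)=\sum_jw_jf_j^{1-\beta},\qquad \varphi(\beta)=\max_{f\in F}\ln Z_f(\beta),\qquad B(\beta)=\max_{f\in F}\|f\|_{1-\beta}=e^{\varphi(\beta)/(1-\beta)}.$$

Each $\ln Z_f$ is convex with slopes in $[0,\ln m]$, so the same is true of $\varphi$.

**Lemma 3.** *Every schedule satisfies $\mathrm{cost}_\alpha\ge B(\beta)/(2-\frac1m)$. Moreover, $\ln B$ is $\frac18\ln^2m$-Lipschitz on $[0,1)$.*

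*Proof.* Let $x$ be the vector of execution times, $s=w/x$ and $f\in F$. By Hölder's inequality and (1),

$$Z_f(\beta)=\sum_j(w_js_j^{\alpha-1})^\beta(f_jx_j)^{1-\beta}\le E_\alpha^\beta\,(f\cdot x)^{1-\beta}\le E_\alpha^\beta\Big(\big(2-\tfrac1m\big)C\Big)^{1-\beta}.$$

Raising this to the power $1/(1-\beta)$ gives the first claim.

For the second, let $\kappa(p)=\ln\sum_jw_jf_j^p$. Then $\ln\|f\|_p=\int_0^1\kappa'(tp)\,dt$. The number $\kappa''(p)$ is the variance of a random variable with values in $[-\ln m,0]$, so it lies in $[0,\frac14\ln^2m]$. Hence $\ln\|f\|_p$ is $\frac18\ln^2m$-Lipschitz in $p$, and so is its maximum over $f$. □

We now replace the single energy constraint of [2] by one constraint per exponent. For $J\subseteq[0,1)$, let $CP(J)$ be the program

$$\begin{aligned}\min\ &N(x)\\ \|w/x\|_{1/\beta-1}&\le B(\beta) &&\beta\in J\\ w\le x&\le mw,\end{aligned}$$

where $\beta=0$ refers to $\|\cdot\|_\infty$. The program is convex, because $1/\|w/x\|_p$ is a power mean of $x/w$ with negative exponent and hence concave. To bound its value we need an estimate on Shtarkov sums.

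**Lemma 4.** *Let $c_j>0$ and $\xi_j\in[\xi^-,\xi^+]$, and put $p_j(\beta)=c_je^{\beta\xi_j}/\sum_lc_le^{\beta\xi_l}$. For every compact interval $J$ of length $|J|$,*

$$\sum_j\max_{\beta\in J}p_j(\beta)\le1+\tfrac12\sqrt{|J|(\xi^+-\xi^-)}.$$

*Proof.* Let $\mu=\sum_jp_j\xi_j$. Then $p_j'=p_j(\xi_j-\mu)$ and $\mu'=\sum_jp_j(\xi_j-\mu)^2$. Since $\sum_jp'_j=0$,

$$\sum_j(p'_j)^+=\tfrac12\sum_jp_j|\xi_j-\mu|\le\tfrac12\sqrt{\mu'}.$$

The maximum of $p_j$ is at most its value at the left end of $J$ plus $\int_J(p_j')^+$. The sum is therefore at most $1+\frac12\int_J\sqrt{\mu'}$. Now apply the Cauchy–Schwarz inequality and $\int_J\mu'\le\xi^+-\xi^-$. □

**Lemma 5.** *Let $J\subseteq[0,1)$ be a compact interval.*

*(i) The value of $CP(J)$ is at most $1+\frac12\sqrt{|J|\ln m}$.*

*(ii) If the slopes of $\varphi$ inside $J$ lie in $[\xi^-,\xi^+]$, the value is at most $3+\frac12\sqrt{|J|(\xi^+-\xi^-)}$.*

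*Proof.* Let $X$ be the feasible set, which is compact and convex. We show that for each $f\in F$ there is an $x\in X$ such that $f\cdot x$ obeys the stated bound. This suffices, since the minimax theorem gives

$$\min_{x\in X}N(x)=\max_{f\in F}\min_{x\in X}f\cdot x.$$

Fix $f$, and define

$$s_j=\min_{\beta\in J}e^{\varphi(\beta)}f_j^\beta,\qquad x_j=w_j/s_j .$$

We have $m^{\beta-1}\le e^{\varphi(\beta)}\le1$ and $m^{-\beta}\le f_j^\beta\le1$, so $w\le x\le mw$. For positive $\beta\in J$, the identity $\beta(\alpha-1)=1-\beta$ yields

$$\|s\|_{\alpha-1}\le e^{\varphi(\beta)}Z_f(\beta)^{1/(\alpha-1)}\le e^{\varphi(\beta)/(1-\beta)}=B(\beta).$$

If $0\in J$, then also $\|s\|_\infty\le e^{\varphi(0)}=B(0)$. Thus $x\in X$.

Put $c_j=w_jf_j$ and $\xi_j=-\ln f_j\in[0,\ln m]$. Then

$$f\cdot x=\sum_j\max_{\beta\in J}c_je^{\beta\xi_j-\varphi(\beta)},\qquad\text{and}\qquad\sum_jc_je^{\beta\xi_j}=Z_f(\beta)\le e^{\varphi(\beta)}.$$

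Lemma 4 gives (i).

For (ii), the terms with $\xi_j<\xi^-$ all attain their maximum at the left end of $J$, so together they contribute at most 1. The terms with $\xi_j>\xi^+$ attain it at the right end and also contribute at most 1. We apply Lemma 4 to the remaining terms alone. □

***The Algorithm.*** Let $q\ge1$ be the number of schedules allowed, and let $0<\varepsilon\le1$.

---
**Algorithm 2**

1. Let $h=\varepsilon/\ln^2m$. Let $\Gamma$ consist of $a$ and of the points $a+h,a+2h,\dots$ that are less than $b$.
2. By dynamic programming, split $\Gamma$ into at most $q$ groups of consecutive points so that the largest value of $CP(\text{group})$ is minimum.
3. For each group, apply list scheduling to an optimal solution of its program.
---

**Theorem 4.** *Algorithm 2 runs in time polynomial in the input size and $1/\varepsilon$. For $q=1$, its schedule has ratio at most*

$$(1+\varepsilon)\Big(2-\frac1m\Big)\Big(1+\frac12\sqrt{\Delta\ln m}\Big)$$

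*for every $\alpha\in A$. For general $q$ and every $\alpha\in A$, one of its schedules has ratio at most*

$$(1+\varepsilon)\Big(2-\frac1m\Big)\Big(3+\frac{\sqrt{\Delta\ln m}}{2q}\Big).$$

*Proof.* Let $V$ be the optimum of Step 2. Given $\alpha\in A$, let $\gamma$ be the largest point of $\Gamma$ with $\gamma\le\beta$, so that $\beta-\gamma\le h$. Let $x$ be the solution for the group of $\gamma$. By the monotonicity of power means and Lemma 3,

$$\|w/x\|_{\alpha-1}\le\|w/x\|_{1/\gamma-1}\le B(\gamma)\le e^{\varepsilon/8}B(\beta).$$

The schedule has makespan at most $N(x)\le V$. By Lemma 3, its ratio is at most $e^{\varepsilon/8}(2-\frac1m)V$.

Lemma 5(i) gives $V\le1+\frac12\sqrt{\Delta\ln m}$. This settles the cases $q=1$ and $\Delta=0$. Otherwise, consider

$$\Psi(\beta)=\frac{\beta-a}{\Delta}+\frac{\varphi'_+(\beta)}{\ln m},$$

where $\varphi'_+$ is the right derivative. On $\Gamma$ this function is increasing and takes values in $[0,2]$. Cut $[0,2]$ into $q$ equal parts and group the points of $\Gamma$ accordingly. Let $J$ be the convex hull of a group, and let $\xi^-,\xi^+$ be the values of $\varphi'_+$ at its ends. Then

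$$\frac{|J|}{\Delta}+\frac{\xi^+-\xi^-}{\ln m}\le\frac2q,\qquad\text{so}\qquad|J|(\xi^+-\xi^-)\le\frac{\Delta\ln m}{q^2}.$$

Lemma 5(ii) gives the required bound on $V$.

The algorithm solves $O(|\Gamma|^2)$ convex programs, including the concave maximizations that define the numbers $B(\gamma)$. A longest path computation evaluates $N$ and optimizes linear functions over $F$. The ellipsoid method therefore solves these programs to any relative accuracy $\delta$, using upper estimates of the $B(\gamma)$. Such errors change the ratio by a factor $1+O(\delta)$, which fits between $e^{\varepsilon/8}$ and $1+\varepsilon$. □

***A Lower Bound.*** Two schedules have the same *pattern* if an increasing bijection of the time axis maps the start and completion times of every job in the first to those in the second. For example, changing a clock shared by all processors in a time-dependent way preserves the pattern. Blocks in series are not a hard instance under such changes, so we run them in all possible orders side by side.

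**Theorem 5.** *Let $K=\lfloor\frac12\sqrt{\Delta\ln m}\rfloor\ge1$. There are exponents $\alpha_1,\dots,\alpha_K\in A$ and an instance of width at most $m$ with the following property. If the schedules $S_1,\dots,S_K$ have at most $q$ different patterns, then some $S_i$ has ratio at least $K/(13q)$ for $\alpha_i$.*

*Proof.* **The instance.** Let $g=\lfloor e^{2K/\Delta}\rfloor+1$ and $\beta_i=1/\alpha_i=a+2i/\ln g$. These points lie strictly between $a$ and $b$.

A block of *type* $l\in\{1,\dots,K\}$ has $k_l=g^l$ jobs of work $\omega_l=e^{-l^2}g^{-al}$. For each permutation $\pi$ of the types, we create a component with one block of each type, in series in the order $\pi$. There are no arcs between components. Since $\ln g\le3K/\Delta$, the width is

$$K!\,g^K\le e^{K^2+3K^2/\Delta}\le e^{4K^2/\Delta}\le m.$$

We have $\omega_lk_l^{\beta_i}=e^{i^2}e^{-(l-i)^2}$. Put

$$U_i=\sum_l\omega_lk_l^{\beta_i},\qquad p^i_l=\frac{\omega_lk_l^{\beta_i}}{U_i}=\frac{e^{-(l-i)^2}}{\sum_{l'}e^{-(l'-i)^2}}.$$

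Let $z=\sum_{d\in\mathbb Z}e^{-d^2}$ and $\nu_d=e^{-d^2}/z$. The last denominator lies in $[1,z]$. Numerically, $\ln z<0.58$, $\sum_dd^2e^{-d^2}<0.89$ and $\sum_d|d|\nu_d<\frac12$. Consequently,

$$p^i_l\ge\nu_{l-i},\qquad\sum_lp^i_l\ln\frac1{p^i_l}\le\sum_dd^2e^{-d^2}+\ln z<\frac32. \tag{2}$$

**One exponent.** Scale every $S_i$ to makespan 1. Let $\rho_i$ be its ratio for $\alpha=\alpha_i$, and let $x^i_{\pi,l}\le1$ be the length of the span of block $l$ of component $\pi$ in $S_i$. By (1), this block uses energy at least

$$k_l\,\omega_l^\alpha\,(x^i_{\pi,l})^{1-\alpha}=U_i^\alpha\,p^i_l\,\big(p^i_l/x^i_{\pi,l}\big)^{\alpha-1}.$$

Giving time $p^i_l$ to every job of type $l$ yields a schedule of makespan 1 and energy $K!\,U_i^\alpha$. Write $\mathbb E_\pi$ for the average over the components. Then

$$\rho_i^{\alpha-1}\ge\mathbb E_\pi\sum_lp^i_l\big(p^i_l/x^i_{\pi,l}\big)^{\alpha-1},$$

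and the concavity of the logarithm gives

$$\ln\rho_i\ge\mathbb E_\pi\sum_lp^i_l\ln\frac{p^i_l}{x^i_{\pi,l}}. \tag{3}$$

**One pattern.** Choose a set $Q$ of $t\ge K/q$ indices whose schedules share a pattern. For $d\in\mathbb Z$, let $Q_d=\{i\in Q:1\le i+d\le K\}$, so that $|Q_d|\ge t-|d|$. We claim that

$$\sum_{i\in Q_d}\mathbb E_\pi\ln\frac1{x^i_{\pi,i+d}}\ \ge\ \ln(|Q_d|!)\ \ge\ \ln(t!)-|d|\ln t. \tag{4}$$

Draw independent uniform times $\tau_i\in[0,1]$ for $i\in Q_d$. Say that $\pi$ is *hit* if, for all $i\in Q_d$, the time $\tau_i$ is interior to the span in $S_i$ of block $i+d$ of component $\pi$. This has probability $\prod_{i\in Q_d}x^i_{\pi,i+d}$.

Map the times $\tau_i$ to one common time axis, using the bijections between the schedules. If $\pi$ is hit, their images are distinct and appear in the order in which $\pi$ lists the types $i+d$. So in every outcome, at most a fraction $1/|Q_d|!$ of the permutations are hit. Hence $\mathbb E_\pi\prod_{i\in Q_d}x^i_{\pi,i+d}\le1/|Q_d|!$, and (4) follows by taking logarithms and using Jensen's inequality.

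Finally, we sum (3) over $Q$. Each $\ln(1/x^i_{\pi,l})$ is non-negative, so (2) and (4) give

$$\sum_{i\in Q}\ln\rho_i\ge\sum_d\nu_d\big(\ln(t!)-|d|\ln t\big)-\frac{3t}2\ge\ln(t!)-\frac12\ln t-\frac{3t}2\ge t\ln t-\frac{5t}2,$$

where the last step uses $t!\ge\sqrt t\,(t/e)^t$. Thus some $\rho_i$ is at least $t/e^{5/2}\ge K/(13q)$. □

Since every ratio is at least 1, Theorems 4 and 5 yield the following.

**Corollary 1.** *The best worst-case ratio that $q$ schedules can guarantee for all $\alpha\in A$ is $\Theta(1+\sqrt{\Delta\log m}/q)$, with absolute constants. In particular, for $A=(1,\infty)$, a constant ratio requires $\Omega(\sqrt{\log m})$ schedules, and $O(\sqrt{\log m})$ suffice.*

We can now justify the example of the introduction. Take one job of work 1 followed by $m$ independent jobs of work $m^{-\beta}$. The optimal schedule for $\alpha_0=1/\beta_0$ gives the two blocks times proportional to $1$ and $m^{\beta_0-\beta}$. For the true exponent $\alpha$, the derivation of (3) applies with $p=(\frac12,\frac12)$. It shows that the ratio is at least $\frac12m^{|\beta-\beta_0|/2}$.

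## 4. A GENERALIZED FRAMEWORK

Bampis et al. [2] transfer approximation ratios from a classical makespan problem $\Pi$ to its speed scaling version $\Pi_S$ whenever the classical analysis rests on linear lower bounds. In this section we give a universal form of that transfer, under an additional normalization. We need two ingredients.

- A lower bound $\Lambda(x)$ on the makespan of every schedule for $\Pi$ with processing times $x$. It must be a maximum of finitely many linear forms with non-negative rational coefficients, and a maximizing form must be computable in polynomial time. For some integer $m$, it must satisfy
$$|x|/m\le\Lambda(x)\le|x|\qquad\text{for all }x\ge0.$$
- A polynomial-time algorithm for $\Pi$ whose makespan is at most $\rho\Lambda(x)$.

In a shop with $m$ processors, for instance, the maximum of the processor loads and the job lengths is such a function $\Lambda$.

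**Theorem 6.** *Given these ingredients, a $\rho(1+H_{m-1})$-universal schedule for $\Pi_S$ and all power functions can be found in time polynomial in the input size and $m$. For the functions $s^\alpha$, the bounds of Theorem 4 hold after multiplication by $\rho$.*

*Proof.* For the second claim, replace $D$ by $\Lambda$ in the definition of $N$, and replace the path indicators by the linear forms of $\Lambda$. Then $F\subseteq[\frac1m,1]^n$ and $\Lambda\le N\le(2-\frac1m)\Lambda$. The proof of Theorem 4 goes through with the given algorithm in place of list scheduling.

For the first claim, let $G(\theta)=\max\{|u|:0\le u\le w,\ \Lambda(u)\le\theta\}$. This function is concave and at most $m\theta$, but its slopes need not be integers. For $k=0,\dots,m$, let

$$R_k=\max_{\theta\ge0}\,(G(\theta)-k\theta),$$

attained at $\theta_k$. Each $R_k$ is the value of a linear program with a separation oracle. We have $R_0=|w|$ and $R_m=0$, and $R_k$ is convex and non-increasing in $k$. So the numbers $\sigma_k=R_{k-1}-R_k$ are non-negative and non-increasing, and $R_k=\sum_{l>k}\sigma_l$. Moreover,

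$$\sum_k\min\{\sigma_k,\theta\}=\min_{0\le k\le m}(k\theta+R_k)\ge G(\theta),$$

which is all that the proof of Lemma 2 needs.

The maximality of $R_{k-1}$ and $R_k$ implies $\theta_k\le\sigma_k\le\theta_{k-1}$. The concave function $G(\theta)-(k-1)\theta$ is at least $R_k$ at both $\theta_k$ and $\theta_{k-1}$. Hence $G(\sigma_k)\ge(k-1)\sigma_k+R_k$.

In Algorithm 1 we thus have $|r|\ge(k-1)\sigma_k$. For $k\ge2$ we can choose $v^k\le r/(k-1)$, which gives $\Lambda(v^k/\sigma_k)\le1/(k-1)$. For $k=1$ we let $v^1$ be all the remaining work. Its total is $\sigma_1$, so $\Lambda(v^1/\sigma_1)\le1$. Therefore $\Lambda(x)\le1+H_{m-1}$, and the energy is bounded as in Theorem 2. □

We do not claim that Theorem 6 is tight for each individual problem $\Pi$.

## 5. CONCLUSIONS

Under precedence constraints, the best factor for a schedule that ignores the convex power function is $H_m$, up to an additive 1. Knowing that the function has the form $s^\alpha$ reduces it to $\Theta(\sqrt{\log m})$. Knowing $1/\alpha$ to within $O(1/\log m)$ is necessary and sufficient for a constant factor.

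Two questions remain. The first is whether $H_m$ is also the exact answer for graphs of width greater than $m$. The second concerns the model of Aupy et al. [1], in which only the assignment of the jobs and their order on each processor are fixed, and the speeds are chosen later. Theorem 5 does not cover this model, because it also fixes the order of events across processors. We do not know whether one such assignment can be within a constant factor of optimal for all power functions.
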